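# A Short Proof of Finite Termination of the Djelassi–Mitsos Algorithm for Semi-infinite Programs with Existence Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the discretization algorithm of Djelassi and Mitsos (*J Optim Theory Appl* 188:863–881, 2021) for nonconvex semi-infinite programs with existence constraints. Their main theorem says that the algorithm stops after finitely many steps, either detecting infeasibility or returning a feasible point that is globally optimal up to a prescribed tolerance. It assumes compact host sets, continuous functions, a nearly optimal Slater point if the problem is feasible, and sufficiently accurate global subsolvers. As in the original proof, the accuracy requirement is understood to hold with a uniform margin during each upper bounding loop. We give a short, self-contained proof based on one pigeonhole lemma. The proof does not use convergence of the iterates or of the lower bounds, and it treats feasible and infeasible problems together. It also shows that a fixed, problem-dependent tolerance suffices in the lower bounding procedure, and it bounds the number of lower bounding iterations in that case.

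**Keywords** Semi-infinite programming · Existence constraints · Adaptive discretization · Finite termination · Global optimization

**Mathematics Subject Classification** 90C34 · 90C26 · 65K05

## 1 Introduction

In a semi-infinite program (SIP), a decision vector has to satisfy an inequality for every value of a parameter from an infinite set. In an existence-constrained semi-infinite program (ESIP), a second decision may be taken once the parameter is known, and the inequality has to hold for at least one such decision. Flexible process design [1] and adjustable robust optimization [2] lead to problems of this type.

Many global methods for nonconvex SIPs go back to Blankenship and Falk [3], who solve finite relaxations and repeatedly add a most violated constraint. Mitsos [4] obtains feasible points by also tightening the right-hand side of the discretized constraints, while Tsoukalas and Rustem [5] bisect on the objective value. Djelassi and Mitsos combine these two devices in [6] and extend the resulting algorithm to ESIPs in [7]. Finite termination of that extension [7, Theorem 3.1] is the subject of this article.

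The proof in [7] rests on four lemmas about the procedures of the algorithm [7, Lemmas 3.4–3.7]. These contain a covering argument for infeasible problems, a limit argument for the lower bounds of feasible problems, and another covering argument for the upper bounds. The theorem is then assembled separately for feasible and infeasible problems. We know of no shorter published proof. The algorithm is also treated in the thesis [8], which we have not consulted.

Related analyses concern ordinary SIPs. Harwood et al. [9] show that inexact lower-level solutions can prevent the lower bounds from converging, and they prove convergence under a relative accuracy condition by means of accumulation points. Jungen et al. [10] weaken the compactness assumptions of the lower bounding procedure. Schmid and Poursanidis [11] prove finite termination of related methods for convex problems, also by means of accumulation points. A different technique is the packing argument of Mutapcic and Boyd [12, Section 5.2], which counts the iterates that violate a Lipschitz constraint by a given amount. Turan et al. [13, Theorem 5 and Proposition 7] use it to estimate the lower bounds of [3], assuming exact solutions and a Lipschitz value function.

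The proof given here uses a counting argument throughout. Our pigeonhole lemma is a common form of the arguments in [12] and [7, Lemma 3.5]. The Slater estimate and the halving of the optimality gap are also taken from [7]. The simplification comes from what is counted, namely the lower bounding iterates whose objective value lies below the optimal value by a fixed amount. These iterates violate the constraint by a uniform margin, so there are only finitely many of them. Once the restriction parameter is small, any other lower bounding iterate leads to termination. This makes the convergence analysis of the lower bounds unnecessary. It also covers infeasible problems, whose optimal value is $\infty$.

The assumptions are those of [7]: compactness, continuity, a Slater condition for feasible problems, and sufficiently accurate subsolvers. We make the accuracy conditions explicit, in the form in which the proofs in [7] use them.

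Section 2 fixes the setting. Section 3 recalls the algorithm and proves the theorem. Section 4 shows by an example that the accuracy condition in the upper bounding procedure needs a uniform margin, and Sect. 5 concludes.

## 2 Preliminaries

We first recall the setting of [7] and note two consequences of compactness.

### 2.1 Definitions

We use the conventions $\min\emptyset=\inf\emptyset=\infty$ and $\sup\emptyset=-\infty$.

**Definition 2.1** (*ESIP*) The problem to be solved is

$$
f^*=\inf_{\mathbf x\in\mathcal X} f(\mathbf x)\quad\text{s.t.}\quad \forall \mathbf y\in\mathcal Y\ \big[\exists \mathbf z\in\mathcal Z(\mathbf y): g(\mathbf x,\mathbf y,\mathbf z)\le 0\big], \tag{ESIP}
$$

where

$$
\begin{aligned}
\mathcal X&=\{\mathbf x\in\mathcal X^0:\mathbf h^u(\mathbf x)\le\mathbf 0\},\\
\mathcal Y&=\{\mathbf y\in\mathcal Y^0:\mathbf h^m(\mathbf y)\le\mathbf 0\},\\
\mathcal Z(\mathbf y)&=\{\mathbf z\in\mathcal Z^0:\mathbf h^l(\mathbf y,\mathbf z)\le\mathbf 0\}.
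\end{aligned}
$$

Any of these sets may be empty. A point $\mathbf x$ is *$\varepsilon$-optimal* if it is feasible in (ESIP) and $f(\mathbf x)\le f^*+\varepsilon$. The *medial-level program* at $\mathbf x\in\mathcal X$ is

$$
g^*(\mathbf x)=\sup_{\mathbf y\in\mathcal Y}\ \min_{\mathbf z\in\mathcal Z(\mathbf y)} g(\mathbf x,\mathbf y,\mathbf z). \tag{MLP}
$$

**Definition 2.2** (*Approximate solutions*) An approximate solution of a feasible nonlinear program consists of a feasible point and a valid bound on the globally optimal value. The bound is a lower bound for minimization and an upper bound for maximization, and it differs from the objective value of the point by at most $\varepsilon^{NLP}$.

An approximate solution of (MLP) with tolerance $\varepsilon^{MMP}$ provides a point $\bar{\mathbf y}\in\mathcal Y$ and a bound $g^+(\mathbf x)$ such that

$$
g^*(\mathbf x)\le g^+(\mathbf x)\le \min_{\mathbf z\in\mathcal Z(\bar{\mathbf y})} g(\mathbf x,\bar{\mathbf y},\mathbf z)+\varepsilon^{MMP}. \tag{1}
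$$

If (MLP) is infeasible, that is, if $\mathcal Y=\emptyset$, we put $g^+(\mathbf x)=-\infty$.

### 2.2 Assumptions

**Assumption 1** (*Compactness*) The sets $\mathcal X^0\subset\mathbb R^{n_x}$, $\mathcal Y^0\subset\mathbb R^{n_y}$, and $\mathcal Z^0\subset\mathbb R^{n_z}$ are compact.

**Assumption 2** (*Continuity*) Each of $f$, $g$, $\mathbf h^u$, $\mathbf h^m$, and $\mathbf h^l$ is continuous on the product of the host sets of its arguments.

It follows that $\mathcal X$ and all sets $\mathcal Z(\mathbf y)$ are compact, so the minimum in (MLP) is attained whenever $\mathcal Z(\mathbf y)\neq\emptyset$. Thus $g^*(\mathbf x)\le-\varepsilon$ holds exactly when every $\mathbf y\in\mathcal Y$ admits some $\mathbf z\in\mathcal Z(\mathbf y)$ with $g(\mathbf x,\mathbf y,\mathbf z)\le-\varepsilon$. In particular, $\mathbf x\in\mathcal X$ is feasible in (ESIP) exactly when $g^*(\mathbf x)\le0$.

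**Assumption 3** (*Slater point*) There are numbers $\hat\varepsilon^f,\varepsilon^S>0$ such that, if (ESIP) is feasible, some $\mathbf x^S\in\mathcal X$ satisfies

$$
f(\mathbf x^S)\le f^*+\hat\varepsilon^f\quad\text{and}\quad g^*(\mathbf x^S)\le-\varepsilon^S .
$$

**Assumption 4** (*Subsolvers*) For all positive tolerances, each subproblem is either correctly reported to be infeasible or solved as in Definition 2.2.

**Proposition 2.1** *Let Assumptions 1 and 2 hold.*

*(a) For every $\rho>0$, the set $\mathcal X$ can be partitioned into finitely many cells such that*

$$
|g(\mathbf x,\mathbf y,\mathbf z)-g(\mathbf x',\mathbf y,\mathbf z)|<\rho\quad\text{for all }(\mathbf y,\mathbf z)\in\mathcal Y^0\times\mathcal Z^0
$$

*whenever $\mathbf x$ and $\mathbf x'$ lie in the same cell. We write $N(\rho)$ for the least possible number of cells.*

*(b) For every $\theta>0$, there is a number $\tau>0$ such that*

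$$
g^*(\mathbf x)\ge 2\tau\quad\text{for all }\mathbf x\in\mathcal X\text{ with }f(\mathbf x)\le f^*-\theta. \tag{2}
$$

*Proof* Part (a) holds because $g$ is uniformly continuous and $\mathcal X$ is bounded. By uniform continuity, each function $\mathbf x\mapsto\min_{\mathbf z\in\mathcal Z(\mathbf y)}g(\mathbf x,\mathbf y,\mathbf z)$ is also continuous or identically $\infty$. Their supremum $g^*$ is therefore lower semicontinuous. The points considered in (2) form a compact set, which is all of $\mathcal X$ if $f^*=\infty$. None of them is feasible, so $g^*$ is positive on this set and hence bounded away from zero on it. $\square$

## 3 Solution Algorithm

The algorithm below is Algorithm 1 of [7], written in a shorter notation.

### 3.1 Subproblems

For a finite discretization $\mathcal D\subseteq\mathcal Y$ and a number $\varepsilon$, consider

$$
\min_{\mathbf x\in\mathcal X,\ \mathbf z^{\mathbf y}\in\mathcal Z(\mathbf y)\ (\mathbf y\in\mathcal D)} f(\mathbf x)\quad\text{s.t.}\quad g(\mathbf x,\mathbf y,\mathbf z^{\mathbf y})\le-\varepsilon\quad\text{for all }\mathbf y\in\mathcal D .
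$$

We denote this program by $P(\varepsilon)$, and we call $\mathbf x$ feasible in it if suitable vectors $\mathbf z^{\mathbf y}$ exist. The *lower bounding program* is $P(0)$. The *upper bounding program* is $P(\varepsilon^g)$, where $\varepsilon^g>0$ is the *restriction parameter*. For every discretization and every $\mathbf x\in\mathcal X$,

$$
g^*(\mathbf x)\le-\varepsilon\quad\Longrightarrow\quad \mathbf x\text{ is feasible in }P(\varepsilon). \tag{3}
$$

The *restriction program* for a target value $f^{RES}$ is

$$
\max_{\eta\in\mathbb R,\ \mathbf x\in\mathcal X}\eta\quad\text{s.t.}\quad f(\mathbf x)\le f^{RES},\quad \mathbf x\text{ is feasible in }P(\eta). \tag{RES}
$$

Its approximate solution gives a feasible pair $(\eta^-,\mathbf x^R)$ and an upper bound $\eta^+$ on its optimal value.

### 3.2 Algorithm Statement

To *test* a point $\mathbf x$ is to solve (MLP) at $\mathbf x$ approximately. The point is *accepted* if $g^+(\mathbf x)\le0$ and *rejected* otherwise. The positive tolerance $\varepsilon^{MMP}$ may vary from test to test. To *refine* is to add the point $\bar{\mathbf y}$ from the latest test to $\mathcal D$. To *record* $\mathbf x$ is to set $\mathbf x^*\leftarrow\mathbf x$ and $UBD\leftarrow f(\mathbf x)$.

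**Algorithm 1** (Djelassi and Mitsos; line numbers refer to [7]) The inputs are $\varepsilon^f,\varepsilon^{NLP},\varepsilon^{g,0}>0$, a factor $r^g>1$, an integer $m^{max}$, and a finite set $\mathcal D\subseteq\mathcal Y$. Start at Step L with $LBD=-\infty$, $UBD=\infty$, and $\varepsilon^g=\varepsilon^{g,0}$.

**Step L** (*lower bounding, Lines 3–12*). Solve $P(0)$. If it is infeasible, stop and report that (ESIP) is infeasible. Otherwise, set $LBD$ to the lower bound obtained and test the solution $\mathbf x^L$.

- (a) If $\mathbf x^L$ is accepted, record it and stop.
- (b) If $\mathbf x^L$ is rejected, refine and go to Step U.

**Step U** (*upper bounding, Lines 13–23*). Solve $P(\varepsilon^g)$. If it is feasible, test the solution $\mathbf x^U$.

- (a) If the program is infeasible, divide $\varepsilon^g$ by $r^g$ and go to Step L.
- (b) If $\mathbf x^U$ is rejected, refine and repeat Step U.
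- (c) If $\mathbf x^U$ is accepted, record it provided that $f(\mathbf x^U)\le UBD$. Then divide $\varepsilon^g$ by $r^g$ and go to Step T.

**Step T** (*termination check, Lines 24–25*). If $UBD-LBD\le\varepsilon^f$, stop. Otherwise, set $f^{RES}\leftarrow(LBD+UBD)/2$ and $m\leftarrow0$, and go to Step R.

**Step R** (*restriction, Lines 26–40*). Increase $m$ by one and solve (RES). If $\eta^->0$, test $\mathbf x^R$.

- (a) If $\eta^+<0$, set $LBD\leftarrow f^{RES}$ and go to Step T.
- (b) If $\mathbf x^R$ is accepted, record it, set $\varepsilon^g\leftarrow\min\{\varepsilon^g,\eta^+/r^g\}$, and go to Step U.
- (c) If $\mathbf x^R$ is rejected and $m<m^{max}$, refine and repeat Step R.
- (d) In all other cases, go to Step L.

The set $\mathcal D$ never shrinks, and $\varepsilon^g$ stays positive and never increases. We divide a run into *rounds*, each beginning with an execution of Step L. A *U-loop* is a maximal sequence of consecutive executions of Step U. All programs solved in one U-loop have the same value of $\varepsilon^g$.

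*Remark 3.1* If $\varepsilon^f>2\varepsilon^{NLP}$, then (RES) is bounded and feasible whenever it is reached. It is bounded because $\mathcal D\ne\emptyset$ after Step L. For feasibility, note that no set $\mathcal Z(\mathbf y)$ with $\mathbf y\in\mathcal Y$ is empty, since a point has been accepted. Moreover, $LBD$ does not decrease between Step L and the end of the round, so $f(\mathbf x^L)\le LBD+\varepsilon^{NLP}<LBD+\varepsilon^f/2<f^{RES}$. Hence $\mathbf x^L$ is feasible in (RES) for sufficiently negative $\eta$.

### 3.3 Proof of Convergence

**Validity of the output** We first check that the algorithm cannot stop with a wrong answer.

**Lemma 3.1** *Let Assumptions 1, 2 and 4 hold, and let $\varepsilon^f>2\varepsilon^{NLP}$. If Algorithm 1 stops, then either it correctly reports infeasibility or $\mathbf x^*$ is $\varepsilon^f$-optimal.*

*Proof* By (3), every feasible point of (ESIP) is feasible in $P(0)$. If its objective value is at most $f^{RES}$, it is also feasible in (RES) with $\eta=0$. Hence a report of infeasibility is correct, and the updates in Steps L and R(a) both give $LBD\le f^*$. Recorded points are feasible by (1). Finally, $f(\mathbf x^*)\le LBD+\varepsilon^{NLP}$ at a stop in Step L(a), and $f(\mathbf x^*)\le LBD+\varepsilon^f$ at a stop in Step T. $\square$

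**Counting rejected points** The next lemma serves both bounding procedures. Its proof inserts the lower-level vector chosen for a later iterate into the constraint at an earlier iterate.

**Lemma 3.2** *Let Assumptions 1, 2 and 4 hold, and fix $\varepsilon\ge0$ and $\rho>0$. A run contains at most $N(\rho)$ executions of Steps L and U in which the program solved is $P(\varepsilon)$ and its solution $\mathbf x$ is rejected with*

$$
g^+(\mathbf x)-\varepsilon^{MMP}\ge\rho-\varepsilon .
$$

*Proof* Let $\mathbf x$ and $\mathbf x'$ come from two such executions, with $\mathbf x$ first. The test of $\mathbf x$ added a point $\bar{\mathbf y}$ to $\mathcal D$. Since $\mathbf x'$ is feasible in a later instance of $P(\varepsilon)$, some $\mathbf z\in\mathcal Z(\bar{\mathbf y})$ satisfies $g(\mathbf x',\bar{\mathbf y},\mathbf z)\le-\varepsilon$. By (1), the same $\mathbf z$ satisfies $g(\mathbf x,\bar{\mathbf y},\mathbf z)\ge\rho-\varepsilon$. Thus $\mathbf x$ and $\mathbf x'$ lie in different cells of the partition in Proposition 2.1(a). $\square$

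**Finite termination** We can now prove the main theorem of [7].

**Theorem 3.1** *Let Assumptions 1–4 hold, and suppose that*

$$
\theta:=\varepsilon^f-\hat\varepsilon^f-2\varepsilon^{NLP}>0 .
$$

*Let $\tau>0$ be any number satisfying (2). Suppose that the tolerances of the tests are chosen so that*

*(i) $\varepsilon^{MMP}\le\tau$ in all but finitely many tests of Step L, and*

*(ii) in each U-loop, the supremum of the tolerances $\varepsilon^{MMP}$ is less than $\varepsilon^g$.*

*Then Algorithm 1 stops after finitely many steps. It reports infeasibility if (ESIP) is infeasible, and otherwise it returns an $\varepsilon^f$-optimal point.*

*Proof* By Lemma 3.1, it suffices to show that the algorithm stops.

*Every round is finite.* Consider a U-loop whose tolerances are at most $\sigma<\varepsilon^g$. Each point rejected in it satisfies $g^+(\mathbf x^U)-\varepsilon^{MMP}>-\sigma$. Lemma 3.2 with $\varepsilon=\varepsilon^g$ and $\rho=\varepsilon^g-\sigma$ shows that the loop is finite.

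A round first reaches Step T from U(c), so the gap $UBD-LBD$ is finite there. The round can return to Step T only through R(a), or through R(b) followed by one U-loop. Either route at least halves the gap and executes Step R at most $\max\{1,m^{max}\}$ times. Since Step T stops once the gap is at most $\varepsilon^f$, the round is finite.

*There are finitely many rounds.* Suppose not. Then every round has a rejected point $\mathbf x^L$. Every round also divides $\varepsilon^g$ by $r^g$ when it leaves Step U, so $\varepsilon^g\le\varepsilon^S$ from some round on.

If $f(\mathbf x^L)\le f^*-\theta$ and $\varepsilon^{MMP}\le\tau$, then (1) and (2) give $g^+(\mathbf x^L)-\varepsilon^{MMP}\ge\tau$. By Lemma 3.2 with $\varepsilon=0$ and $\rho=\tau$, this happens in at most $N(\tau)$ rounds. In view of (i), some round therefore begins with

$$
\varepsilon^g\le\varepsilon^S\quad\text{and}\quad f(\mathbf x^L)>f^*-\theta. \tag{4}
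$$

The second inequality forces $f^*<\infty$, so the Slater point $\mathbf x^S$ exists. By the first inequality and (3), it is feasible in every upper bounding program of this round. The first U-loop of the round thus ends in U(c), and Step T is reached with

$$
\begin{aligned}
UBD&\le f(\mathbf x^U)\le f(\mathbf x^S)+\varepsilon^{NLP}\le f^*+\hat\varepsilon^f+\varepsilon^{NLP},\\
LBD&\ge f(\mathbf x^L)-\varepsilon^{NLP}>f^*-\theta-\varepsilon^{NLP}.
\end{aligned}
$$

Hence $UBD-LBD<\theta+\hat\varepsilon^f+2\varepsilon^{NLP}=\varepsilon^f$, and the algorithm stops, a contradiction. $\square$

*Remark 3.2* Conditions (i) and (ii) cover the tolerance requirements of [7, Theorem 3.1] as they are used in that paper.

For Step L, the tolerance is required there to be sufficiently small, in a sense specified in the proof of [7, Lemma 3.4]. For an infeasible problem, it must be below a number $\varepsilon>0$ with $g^*>2\varepsilon$ on $\mathcal X$, which gives (i) with $\tau=\varepsilon$. For a feasible problem, it tends to zero along an infinite sequence of iterations, which gives (i) for every $\tau$.

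For Step U, the requirement in [7] is $0<\varepsilon^{MMP}<\varepsilon^g$, and the proof of [7, Lemma 3.5] treats $\varepsilon^g-\varepsilon^{MMP}$ as one positive constant throughout a U-loop. This gives (ii), as does any tolerance below $\varepsilon^g$ that is only tightened during the loop. Section 4 shows that the theorem would be false if the tolerance could increase to $\varepsilon^g$ within a loop.

As in [7], no condition is placed on the tolerance of the tests in Step R.

The proof also gives an iteration bound.

**Corollary 3.1** *In the setting of Theorem 3.1, let $\varepsilon^{MMP}\le\tau$ in every test of Step L. Then Step L is executed at most $\ell+N(\tau)+1$ times, where*

$$
\ell=\max\big\{0,\ \lceil\log_{r^g}(\varepsilon^{g,0}/\varepsilon^S)\rceil\big\}.
$$

*Proof* Every round after the first $\ell$ begins with $\varepsilon^g\le\varepsilon^S$. If such a round is not the last, then its point $\mathbf x^L$ is rejected and (4) fails, so $f(\mathbf x^L)\le f^*-\theta$. As shown above, there are at most $N(\tau)$ rounds of this kind. $\square$

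## 4 An Example on the Choice of Tolerances

We show that condition (ii) cannot be weakened to the inequality $\varepsilon^{MMP}<\varepsilon^g$ for each test separately. The halving sequence below is modeled on the counterexample of Harwood et al. [9, Section 3.1] for the lower bounding procedure.

Let $\mathcal X=\mathcal Y=[0,2]$ and $\mathcal Z(y)=\{0\}$, and put

$$
f(x)=-x,\qquad g(x,y,z)=x-1-|x-y| .
$$

Then $g^*(x)=x-1$, and the supremum is attained at $y=x$. The feasible set is $[0,1]$, and Assumption 3 holds with arbitrarily small $\hat\varepsilon^f$.

Start with $\mathcal D=\emptyset$ and $\varepsilon^{g,0}=1$, and solve all nonlinear programs exactly. Step L yields $x^L=2$, and an exact test adds $y=2$ to $\mathcal D$. In $P(1)$, the constraint belonging to a point $y>0$ is $x\le|x-y|$, or equivalently $x\le y/2$. Step U therefore returns half the smallest element of $\mathcal D$.

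Now let each test in Step U use the tolerance $\varepsilon^{MMP}=1-x^U/2$, which lies in $(0,\varepsilon^g)$. Let it return the exact maximizer $\bar y=x^U$ and the bound

$$
g^+(x^U)=g^*(x^U)+\varepsilon^{MMP}=x^U/2>0 .
$$

This answer satisfies (1). The points $1,\tfrac12,\tfrac14,\dots$ are rejected in turn, and the first U-loop never ends.

## 5 Conclusions

Under Assumptions 1–4 and the tolerance conditions of Theorem 3.1, finite termination of the algorithm of Djelassi and Mitsos follows from two applications of one pigeonhole lemma. The first shows that each upper bounding loop ends. The second shows that only finitely many lower bounding iterates have an objective value of at most $f^*-\theta$. No limit of iterates or bounds is taken, and infeasible problems need no separate termination argument.

The threshold $\tau$ and the bound in Corollary 3.1 depend on quantities that are usually unknown in advance. They are not needed to run the algorithm: conditions (i) and (ii) hold, for instance, if the $j$th test of Step L uses the tolerance $1/j$ and every test of Step U uses the tolerance $\varepsilon^g/2$.

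## References

1. Halemane, K.P., Grossmann, I.E.: Optimal process design under uncertainty. AIChE J. **29**(3), 425–433 (1983)
2. Ben-Tal, A., Goryashko, A., Guslitzer, E., Nemirovski, A.: Adjustable robust solutions of uncertain linear programs. Math. Program. **99**(2), 351–376 (2004)
3. Blankenship, J.W., Falk, J.E.: Infinitely constrained optimization problems. J. Optim. Theory Appl. **19**(2), 261–281 (1976)
4. Mitsos, A.: Global optimization of semi-infinite programs via restriction of the right-hand side. Optimization **60**(10–11), 1291–1308 (2011)
5. Tsoukalas, A., Rustem, B.: A feasible point adaptation of the Blankenship and Falk algorithm for semi-infinite programming. Optim. Lett. **5**(4), 705–716 (2011)
6. Djelassi, H., Mitsos, A.: A hybrid discretization algorithm with guaranteed feasibility for the global solution of semi-infinite programs. J. Glob. Optim. **68**(2), 227–253 (2017)
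7. Djelassi, H., Mitsos, A.: Global solution of semi-infinite programs with existence constraints. J. Optim. Theory Appl. **188**, 863–881 (2021)
8. Djelassi, H.: Discretization-based algorithms for the global solution of hierarchical programs. Ph.D. thesis, RWTH Aachen University (2020)
9. Harwood, S.M., Papageorgiou, D.J., Trespalacios, F.: A note on semi-infinite program bounding methods (2019). arXiv:1912.01763
10. Jungen, D., Djelassi, H., Mitsos, A.: Adaptive discretization-based algorithms for semi-infinite programs with unbounded variables. Math. Methods Oper. Res. (2022). https://doi.org/10.1007/s00186-022-00792-y
11. Schmid, J., Poursanidis, M.: Approximate solutions of convex semi-infinite optimization problems in finitely many iterations (2021). arXiv:2105.08417
12. Mutapcic, A., Boyd, S.: Cutting-set methods for robust convex optimization with pessimizing oracles. Optim. Methods Softw. **24**(3), 381–406 (2009)
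13. Turan, E.M., Jäschke, J., Kannan, R.: Optimality-based discretization methods for the global optimization of nonconvex semi-infinite programs (2023). arXiv:2303.00219, version dated February 28, 2023
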